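# The Exact Worst-Case Curve of Greedy Diversified Batch Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Online batch selection lowers the cost of training by updating the model on a small part of each batch. Diversified Batch Selection (DivBS; Hong et al., 2024) chooses this part greedily, so that its span captures the summed batch gradient, and claims an approximation ratio of $1-e^{-1}$. That claim fails without a conditioning assumption. Known spectral analyses replace it by $\sqrt{1-e^{-\tau}}$, where $m$ greedy steps are compared with the best $k$ samples, $\lambda$ is the smallest $(m+k)$-sparse eigenvalue, and $\tau=\lambda m/k$. We determine the exact worst-case ratio as a function of $\tau$. For $0<\tau<4$ it is $\Phi(\tau)=\phi(0)$, where
$$\phi'(s)=-\sqrt{\tau}\,\sqrt{1-\frac{\phi(s)^2}{1-s^2}},\qquad \phi(1)=0 .$$
This exceeds $\sqrt{1-e^{-\tau}}$ for every $\tau$. The guarantee holds for all finite budgets and for both DivBS algorithms, which are forward regression and orthogonal matching pursuit. We construct batches of unit vectors that match it at every point of the curve.

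## 1 Introduction

Training large models is expensive, and the samples in a batch often carry overlapping information. Online batch selection exploits this overlap by keeping only a few samples for each update. Hong et al. (2024) score a subset by the projection of the summed batch gradient onto its span. They give a greedy algorithm for this objective, and a cheaper variant that they use in practice. Their main theoretical statement, Proposition 3.3, is that the first algorithm has ratio $1-e^{-1}$. They give no guarantee for the second.

The objective is not submodular, however, and the ratio can be arbitrarily small (Section 3.1). A valid guarantee must depend on the conditioning of the features. Work on sparse regression supplies the ratio $\sqrt{1-e^{-\tau}}$ (Shalev-Shwartz et al., 2010; Das & Kempe, 2011; Elenberg et al., 2018). Those proofs show that each step closes a fixed fraction of the remaining gap. They leave open whether one batch can make every step that bad.

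In this paper we analyze the run as a whole and find the true worst case. Our contributions are as follows.

- We prove that both algorithms achieve the ratio $\Phi(\tau)>\sqrt{1-e^{-\tau}}$, with no error term and no upper eigenvalue assumption (Proposition 3.3).
- We prove that no larger function of $\tau$ is valid, at any $\tau\in(0,4)$, for either algorithm (Proposition 3.4(a)).
- The guarantee needs only a condition along the run that is weaker than the eigenvalue bound. Under that condition it is exact for each fixed budget ratio, including the case $m=k$ of Hong et al. (Proposition 3.4(b)).

## 2 Background: Greedy Batch Selection

A batch has features $u_1,\dots,u_n$, the columns of a matrix $U$, and target $b=\sum_i u_i$. Let $P_S$ be the orthogonal projection onto the span of $\{u_i:i\in S\}$. The objective of Hong et al., in the form of their Proposition 3.1, and their auxiliary objective are
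$$r(S)=\sqrt{\operatorname{rank}P_S}\;\|P_Sb\|,\qquad r'(S)=\|P_Sb\| .$$
Write $\mathrm{OPT}_k=\max_{|S|\le k}r'(S)$.

Both algorithms start from $S_0=\emptyset$ and add one index per step. Put $P_t=P_{S_t}$ and $w_t=(I-P_t)b$.

- **Algorithm 1** (forward regression) maximizes $|\langle u_i,w_t\rangle|/\|(I-P_t)u_i\|$ over features outside the current span.
- **Algorithm 2** (DivBS, or orthogonal matching pursuit) maximizes $|\langle u_i,w_t\rangle|$.

Ties are broken arbitrarily. If all correlations vanish, the rest of the budget is filled arbitrarily.

After a common rescaling we assume $\|u_i\|\le1$ for all $i$. For Algorithm 1 one may instead normalize each feature separately and keep $b$ fixed, since this changes neither the run nor the objective. Under either rule, the gain of a step satisfies
$$g_t:=\|P_{t+1}b-P_tb\|\ \ge\ \max_i|\langle u_i,w_t\rangle| . \tag{1}$$

The smallest $j$-sparse eigenvalue is $\lambda_j=\min\{\|Ux\|^2:\|x\|=1,\ \|x\|_0\le j\}$. If $1\le m,k\le n$, $\lambda_{m+k}>0$ and $\mathrm{OPT}_k>0$, then
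$$\frac{r(S_m)}{\max_{|S|\le k}r(S)}=\sqrt{\frac mk}\cdot\frac{r'(S_m)}{\mathrm{OPT}_k}. \tag{2}$$
It therefore suffices to study $r'$.

## 3 Method: A Sharp Analysis of Greedy Selection

### 3.1 Motivation

For $K\ge1$, consider the unnormalized batch
$$u_1=e_1,\qquad u_2=e_2,\qquad u_{3},u_4=Ke_3\pm2K^2e_4 ,$$
whose target is $b=e_1+e_2+2Ke_3$. In the first two steps of Algorithm 1, $u_3$ and $u_4$ have score $2K^2/\sqrt{K^2+4K^4}<1$. With budget 2, the algorithm therefore returns $\{1,2\}$, and
$$\frac{r(\{1,2\})}{r(\{3,4\})}=\frac1{\sqrt2\,K}\longrightarrow0 .$$
Also $r'(\{3\})+r'(\{4\})<2K=r'(\{3,4\})$, so $r'$ is not submodular.

Thus Propositions 3.2 and 3.3 of Hong et al. are false as stated. Case (2b) of their submodularity proof orthogonalizes a new feature against $S\cup\{j\}$, then uses the result as if it had been orthogonalized against $S$ alone. This failure of submodularity is familiar in regression (Das & Kempe, 2011).

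### 3.2 Objective

We seek the best guarantee in terms of $\tau=\lambda_{m+k}m/k$. It is given by the following curve.

**Proposition 3.1.** *For $0<\tau\le4$ there is a unique continuous function $\phi$ on $[0,1]$ with*
$$\phi(1)=0,\qquad \phi'(s)=-\sqrt\tau\,\sqrt{1-\frac{\phi(s)^2}{1-s^2}}\quad(0\le s<1). \tag{3}$$
*It is concave, and positive on $[0,1)$. The function $\Phi(\tau)=\phi(0)$ is continuous and nondecreasing, $\Phi(4)=1$, and*
$$\sqrt{1-e^{-\tau}}<\Phi(\tau)<\min\{1,\sqrt\tau\}\qquad(0<\tau<4).$$

The proof is in Appendix B.1. We set $\Phi(\tau)=1$ for $\tau>4$.

Conditioning enters the analysis only through the next property.

**Definition 3.2.** Let $\lambda>0$. A nonzero vector $x$ with support $O$ is *$\lambda$-separated* from an $m$-step run if
$$\|(I-P_t)Ux\|^2\ge\lambda\sum_{i\in O\setminus S_t}x_i^2\qquad(0\le t<m).$$

If $\lambda_{m+k}>0$, every nonzero $k$-sparse vector is $\lambda_{m+k}$-separated. Indeed, $(I-P_t)Ux=U(x-z)$ for some $z$ supported on $S_t$. The vector $x-z$ is $(m+k)$-sparse and agrees with $x$ outside $S_t$.

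### 3.3 Optimization

**The approximation guarantee.** The following statement holds for an arbitrary target $b$.

**Proposition 3.3.** *Run Algorithm 1 or Algorithm 2 for $m$ steps. If $x$ is $k$-sparse and $\lambda$-separated from the run, then*
$$r'(S_m)\ \ge\ \Phi\!\left(\frac{\lambda m}{k}\right)\frac{\langle b,Ux\rangle}{\|Ux\|}. \tag{4}$$
*In particular, whenever the eigenvalue involved is positive,*
$$r'(S_m)\ge\Phi\!\left(\frac{\lambda_{m+k}\,m}{k}\right)\mathrm{OPT}_k,\qquad r(S_k)\ge\Phi(\lambda_{2k})\max_{|S|\le k}r(S).$$

**Idea of the proof.** Suppose the run ends below the claimed value. We attach to each time an ellipse whose first quadrant lies under the graph of $\phi$. Equation (3) is the identity that preserves this containment through a greedy step.

One axis of the ellipse defines a positive potential. Each step raises the potential by at least $1/\tau$, except for a charge of $1/\lambda$ when an index in the support of $x$ is selected. Its final value is at most $1/\lambda$ for each support index still unselected. Together these facts give $m/\tau<k/\lambda$, a contradiction. Appendix B.2 contains the proof.

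### 3.4 Realization

**Batches that attain the curve.** In the next statement all features are unit vectors and $b=\sum_iu_i$. The conclusions hold for both algorithms under every tie-breaking rule.

**Proposition 3.4.** *Let $\varepsilon_0>0$.*

*(a) For every $\tau_0\in(0,4)$ there are a batch and budgets $m,k$ such that $\lambda_{m+k}m/k\ge\tau_0$ and*
$$0<r'(S_m)\le(\Phi(\tau_0)+\varepsilon_0)\,\mathrm{OPT}_k .$$

*(b) For every $\lambda_0\in(0,1)$ and $T\in(0,4/\lambda_0)$ there are a batch, budgets with $k=\lceil m/T\rceil$, and a $k$-sparse, $\lambda_0$-separated vector $x$ such that*
$$0<r'(S_m)\le(\Phi(\lambda_0T)+\varepsilon_0)\,\frac{\langle b,Ux\rangle}{\|Ux\|}.$$
*Here $m$ can be taken arbitrarily large.*

The construction, given in Appendix B.3, makes the algorithm alternate between features of a good subset and decoys. Selecting good features lowers the right side of the inequality in Definition 3.2. The next decoys use this slack to absorb more of $Ux$, which reduces all later gains.

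### 3.5 Discussion

Propositions 3.3 and 3.4(a) show that, for either algorithm and every $0<\tau<4$,
$$\inf\left\{\frac{r'(S_m)}{\mathrm{OPT}_k}\ :\ \frac{\lambda_{m+k}\,m}{k}\ge\tau\right\}=\Phi(\tau),$$
where the infimum ranges over batches and budgets with $\mathrm{OPT}_k>0$.

Hong et al. obtained Algorithm 2 by dropping a normalization from Algorithm 1, and supported this change by experiments. For unit-norm features, the identity above shows that the change costs nothing in the worst case at any value of $\tau$.

## 4 Numerical Comparison

With $\zeta=1-s$, equation (3) has the expansion
$$\phi=\sqrt\tau\left(\zeta-\frac\tau8\zeta^2-\frac{\tau(4-\tau)}{96}\zeta^3-\cdots\right).$$
The approximate values below come from summing further terms. They are illustrative, and no proof uses them.

| $\tau$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| Earlier bound $\sqrt{1-e^{-\tau}}$ | 0.627 | 0.795 | 0.930 | 0.991 |
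| $\Phi(\tau)$ | 0.642 | 0.825 | 0.968 | 1 |

## 5 Related Work

**Greedy subset selection.** Nemhauser et al. (1978) proved the ratio $1-e^{-1}$ for monotone submodular functions. Das and Kempe (2011), the closest earlier work, proved the ratio $1-e^{-\lambda_{2k}}$ for forward regression on the squared objective $r'^2$. Elenberg et al. (2018) extended this approach to restricted strongly concave objectives and larger budgets. Definition 3.2 is in the spirit of the run-dependent parameters of Das and Kempe and of Bian et al. (2017). For general $\gamma$-weakly submodular functions, $1-e^{-\gamma}$ is optimal in the value oracle model (Harshaw et al., 2019). Our improvement uses the geometry of projections.

**Orthogonal matching pursuit.** Shalev-Shwartz et al. (2010) proved geometric convergence under restricted strong convexity. The two one-step inequalities in (6) below are standard and go back at least to their analysis and that of Zhang (2011, Lemma A.3). Zhang (2011) and Somani et al. (2018) reach the best $k$-sparse loss, up to an additive noise term, in $O(\kappa k\log\kappa)$ steps, where $\kappa$ is a restricted condition number. Somani et al. also give lower bounds that match up to logarithmic factors. Wang and Shim (2016) prove exact recovery in $\lceil2.8k\rceil$ steps under a two-sided isometry assumption, a result incomparable with ours.

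**Other algorithms and lower bounds.** Axiotis and Sviridenko (2021) reach the best $k$-sparse loss to any accuracy with $O(\kappa k)$ features, using regularized hard thresholding. Lin et al. (2026) show that the exponent of $\kappa$ is optimal under a Small-Set Expansion hypothesis. Misleading forward selection with decoys is an established device (Foster et al., 2015). These works do not determine the ratio that greedy selection attains at a given budget.

## 6 Conclusion

The constant ratio claimed for DivBS must be replaced by a guarantee that depends on conditioning. We found the best such guarantee in terms of $\lambda_{m+k}m/k$. One differential equation yields both the bound and the batches that attain it, and the answer is the same for the two greedy algorithms.

## References

- Axiotis, K. and Sviridenko, M. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.
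- Bian, A. A., Buhmann, J. M., Krause, A., and Tschiatschek, S. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.
- Das, A. and Kempe, D. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.
- Elenberg, E. R., Khanna, R., Dimakis, A. G., and Negahban, S. Restricted strong convexity implies weak submodularity. *Annals of Statistics*, 2018.
- Foster, D., Karloff, H., and Thaler, J. Variable selection is hard. *COLT*, 2015.
- Harshaw, C., Feldman, M., Ward, J., and Karbasi, A. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*, 2019.
- Hong, F., Lyu, Y., Yao, J., Zhang, Y., Tsang, I. W., and Wang, Y. Diversified batch selection for training acceleration. *ICML*, 2024. arXiv:2406.04872.
- Lin, H., Mirrokni, V., and Woodruff, D. P. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
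- Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.
- Shalev-Shwartz, S., Srebro, N., and Zhang, T. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 2010.
- Somani, R., Gupta, C., Jain, P., and Netrapalli, P. Support recovery for orthogonal matching pursuit: Upper and lower bounds. *NeurIPS*, 2018.
- Wang, J. and Shim, B. Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need? *IEEE Transactions on Signal Processing*, 2016.
- Zhang, T. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 2011.

## A Notations

| Notation | Description |
|---|---|
| $m,\ k$ | Greedy budget and comparison budget |
| $P_t,\ w_t,\ g_t$ | Projection, residual and next gain after $t$ steps |
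| $x,\ O,\ y=Ux$ | Comparison coefficients, their support and their image |
| $\omega$ | $\sqrt\tau$ |
| $C(s)$ | $\sqrt{1-\phi(s)^2/(1-s^2)}$, so that $\phi'=-\omega C$ |
| $v(s)$ | $\phi(s)/\big((1-s^2)C(s)\big)$ |

## B Technical Details

### B.1 Proof of Proposition 3.1

**Existence.** For $0\le s<1$ and $z\ge0$, let $H(s,z)=\sqrt{(1-z^2/(1-s^2))_+}$. This function is continuous, takes values in $[0,1]$, and is nonincreasing in $z$.

The nonincreasing $\omega$-Lipschitz functions on $[0,1]$ that vanish at 1 form a compact convex set in the uniform norm. The map
$$\psi\mapsto\omega\int_s^1H(\zeta,\psi(\zeta))\,d\zeta$$
sends this set into itself, and is continuous by dominated convergence. Schauder's theorem gives a fixed point $\phi$.

**Comparison.** Suppose continuous functions $\psi_1,\psi_2\ge0$ vanish at 1 and satisfy
$$-\psi_1'\le\omega H(s,\psi_1),\qquad -\psi_2'\ge\omega H(s,\psi_2)\qquad\text{on }[0,1).$$
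Wherever $\psi_1>\psi_2$, we have $(\psi_1-\psi_2)'\ge0$. A positive difference would thus persist up to $s=1$. Hence $\psi_1\le\psi_2$, which also proves uniqueness.

Since $H(s,1-s^2)=s$ and $\omega\le2$, comparison gives $\phi\le1-s^2$, with equality when $\omega=2$. It follows that $\phi$ solves (3), that $C(s)\ge s$, that $\phi>0$ on $[0,1)$, and that $\Phi(4)=1$.

Since $C<1$ on $[0,1)$, we also have $\phi<\omega(1-s)$ there. Thus $\Phi<\sqrt\tau$, and $C$ extends continuously with $C(1)=1$.

For $\omega<\tilde\omega\le2$, comparison gives $\phi_\omega\le\phi_{\tilde\omega}$. The integral equation then gives $\phi_{\tilde\omega}/\tilde\omega\le\phi_\omega/\omega$. So $\Phi$ is nondecreasing and continuous.

**Concavity.** The bounds above imply $0<v<\omega/(s(1+s))$ on $(0,1)$. Differentiating $C^2=1-\phi^2/(1-s^2)$ yields
$$C'/C=v(\omega-sv)>0. \tag{5}$$
Hence $C$ is strictly increasing and $\phi$ is concave.

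**Comparison with the exponential bound.** Since $\phi(s)=\omega\int_s^1C>\omega(1-s)C(s)$, we have
$$\frac{\omega}{1+s}<v<\frac{\omega}{s(1+s)} .$$
The concave quadratic $v\mapsto v(\omega-sv)$ equals $\omega^2/(1+s)^2$ at both ends of this interval. Therefore $C'/C>\tau/(1+s)^2$. Integration gives $C(0)<e^{-\tau/2}$, that is, $\Phi^2=1-C(0)^2>1-e^{-\tau}$.

**The bound $\Phi<1$ for $\tau<4$.** Suppose $\phi(0)=1$, so that $C(0)=0$. By (5), $C'\le\omega vC=\omega\phi/(1-s^2)\le\omega$. Thus $a=\sup_{0<s\le\delta}C(s)/s$ is finite for $0<\delta<1$. For $s\le\delta$,
$$(1-s^2)C^2=1-\phi^2-s^2\le2(1-\phi)-s^2=2\omega\int_0^sC-s^2\le(\omega a-1)s^2 .$$
Hence $(1-\delta^2)a^2-\omega a+1\le0$. This is impossible once $\delta$ is so small that $\omega^2<4(1-\delta^2)$. ∎

### B.2 Proof of Proposition 3.3

Let $y=Ux$ and let $O$ be the support of $x$. We may assume $\langle b,y\rangle>0$. Rescaling $x$ and $b$, we arrange $\|y\|=\langle b,y\rangle=1$.

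Put $\tau=\min\{\lambda m/k,4\}$ and suppose that (4) fails. Choose $\Gamma$ with
$$\|P_mb\|^2<\Gamma<\Phi(\tau)^2\le1 .$$
For $0\le t\le m$ define
$$R_t=\|(I-P_t)y\|^2,\qquad h_t=\langle y,w_t\rangle,\qquad G_t=\Gamma-\|P_tb\|^2,$$
$$L_t=\sum_{i\in O\setminus S_t}|x_i|,\qquad Q_t=\lambda\sum_{i\in O\setminus S_t}x_i^2 .$$

We have $G_t>0$ and $h_t\ge1-\|P_tb\|>0$. Since
$$h_t=\langle(I-P_t)y,b\rangle=\sum_{i\in O\setminus S_t}x_i\langle u_i,w_t\rangle,$$
the numbers $R_t,L_t,Q_t$ are positive too. For $t<m$, inequality (1) and separation give
$$h_t\le g_tL_t,\qquad Q_t\le R_t. \tag{6}$$

In particular $g_t>0$, and $q=(P_{t+1}b-P_tb)/g_t$ is the unit direction added at this step. With $\eta=\langle y,q\rangle$,
$$R_{t+1}=R_t-\eta^2,\qquad h_{t+1}=h_t-g_t\eta,\qquad G_{t+1}=G_t-g_t^2. \tag{7}$$

Call a real number $E$ a *certificate at time $t$* if
$$(1-s^2)R_t\le s^2E+\phi(s)^2\,\frac{h_t^2}{G_t}\qquad\text{for all }s\in[0,1]. \tag{8}$$
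Taking $s=1$ shows that every certificate is nonnegative.

A certificate exists at time 0. Indeed, $R_0=h_0=1$ and $\phi(0)^2/G_0>1$. So (8) holds near $s=0$ for every $E\ge0$, and on the rest of $[0,1]$ for large $E$.

**Lemma B.1.** *Let $E$ be a certificate at time $t<m$, and define $E'$ by*
$$\frac1{E'+R_t}=\frac1{E+R_t}+\frac{g_t^2}{\tau h_t^2}.$$
*Then $E'$ is a certificate at time $t+1$.*

*Proof.* Put $\alpha=1/(E+R_t)$, $\beta=G_t/h_t^2$ and $\delta=g_t^2/h_t^2$. The hypothesis reads
$$\frac{\bar s^2}{\alpha}+\frac{\phi(\bar s)^2}{\beta}\ge R_t\qquad(0\le\bar s\le1). \tag{9}$$
Fix $s\in[0,1)$, write $C=C(s)$, and set
$$\mu=\omega Cs+\phi(s),\qquad \Delta=\tau C^2\alpha+\beta .$$

We first bound $\mu$ from below. The function $\bar s\mapsto\beta\bar s-\omega C\alpha\,\phi(\bar s)$ is nonpositive at 0 and positive at 1. Hence there are $\bar s\in[0,1)$ and $\theta>0$ with
$$(\bar s,\phi(\bar s))=\theta\,(\omega C\alpha,\ \beta).$$
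By (9), $\theta^2\Delta\ge R_t$. By concavity, $\phi(\bar s)\le\phi(s)-\omega C(\bar s-s)$, so $\theta\Delta=\omega C\bar s+\phi(\bar s)\le\mu$. Therefore
$$\mu^2\ge R_t\Delta. \tag{10}$$

We next bound $\mu$ from above. Since $h_t=g_t\eta+h_{t+1}$,
$$\mu=\omega C\cdot s+\frac{\phi(s)g_t}{h_t}\cdot\eta+\frac1{h_t}\cdot\phi(s)h_{t+1}.$$
The Cauchy–Schwarz inequality gives $\mu^2\le XY$, where
$$X=s^2(E'+R_t)+(1-s^2)\eta^2+\phi(s)^2\frac{h_{t+1}^2}{G_{t+1}},$$
$$Y=\frac{\tau C^2}{E'+R_t}+\frac{\phi(s)^2}{1-s^2}\,\delta+\frac{G_{t+1}}{h_t^2}.$$
By the definitions of $E'$ and $C$, and by (7),
$$Y=(\tau C^2\alpha+C^2\delta)+(1-C^2)\delta+(\beta-\delta)=\Delta .$$

Together with (10), this gives $X\ge R_t$. By (7), that is inequality (8) for $E'$ at time $t+1$. The case $s=1$ follows by continuity. ∎

**Counting the steps.** Iterating the lemma produces certificates $E_0\ge E_1\ge\dots\ge E_m\ge0$. By (6),
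$$\frac1{E_{t+1}+Q_t}-\frac1{E_t+Q_t}\ \ge\ \frac1{E_{t+1}+R_t}-\frac1{E_t+R_t}=\frac{g_t^2}{\tau h_t^2}\ \ge\ \frac1{\tau L_t^2}.$$
The potential $V_t=L_t^2/(E_t+Q_t)$ therefore satisfies
$$V_t+\frac1\tau\le\frac{L_t^2}{E_{t+1}+Q_t}.$$

If the index selected at this step is outside $O$, the right side equals $V_{t+1}$. If it is some $i\in O$, Cauchy–Schwarz bounds the right side as follows:
$$\frac{(L_{t+1}+|x_i|)^2}{(E_{t+1}+Q_{t+1})+\lambda x_i^2}\le V_{t+1}+\frac1\lambda .$$

Finally, $V_0>0$ and $V_m\le L_m^2/Q_m\le|O\setminus S_m|/\lambda$. Summing over the steps gives
$$\frac m\tau<\frac{|O\cap S_m|+|O\setminus S_m|}{\lambda}\le\frac k\lambda ,$$
which contradicts $\tau\le\lambda m/k$. This proves (4).

The remaining claims are trivial if $\mathrm{OPT}_k=0$. Otherwise, take an optimal set $S^*$ and $x$ supported on it with $Ux=P_{S^*}b$. Then $\langle b,Ux\rangle/\|Ux\|=\mathrm{OPT}_k$ and $x$ is $\lambda_{m+k}$-separated. The statement for $r$ follows from (2). ∎

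### B.3 Proof of Proposition 3.4

Fix $\tau\in(0,4)$, $\varepsilon\in(0,\tfrac12)$ and $\lambda\in(0,1]$. We first build features of nearly unit length together with a separate target $b$. Step 6 turns them into a batch of the required form.

**Step 1: Identities.** By Appendix B.1, the function $c=1/C$ is continuous and strictly decreasing on $[0,1]$, with $c(1)=1$. The function $v$ extends to a positive continuous function on $[0,1]$, with $v(1)=\omega/2$ and $sv<\omega$. The definitions give
$$\phi c=(1-s^2)v,\qquad c^2=1+(1-s^2)v^2 .$$

Let $\Lambda(s)=\exp\big(-\int_0^s\zeta v(\zeta)^2d\zeta\big)$. Using (3) and (5), we obtain
$$\Lambda'=-sv^2\Lambda,\qquad(c\Lambda)'=-\omega vc\Lambda,\qquad(\phi c\Lambda)'=-\omega c^2\Lambda. \tag{11}$$
Integration by parts, the formula for $c^2$, and the last identity in (11) yield
$$\Lambda(1)+\int_0^1s^2v^2\Lambda=\int_0^1\Lambda,\qquad \Lambda(1)+\int_0^1v^2\Lambda=\int_0^1c^2\Lambda=\frac{\Phi(\tau)c(0)}{\omega}=:J. \tag{12}$$

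**Step 2: The features.** Take large integers $p$ and $K$. Constants in $O(\cdot)$ may depend on $\tau$ and $p$, but not on $K$ or $\lambda$. The symbol $o(1)$ denotes an error that vanishes when first $K\to\infty$ and then $p\to\infty$, uniformly in $\lambda$ and in the step of the run.

For $1\le i\le p$, put $s_i=i/p$, $v_i=v(s_i)$, $\Lambda_i=\Lambda(s_i)$, and
$$\xi_i=v_i\sqrt{\frac{\Lambda_i}p},\qquad k_i=\lceil Ks_i^2\xi_i^2\rceil,\qquad n_i=\left\lceil\frac{K\tau\Lambda_i}{\lambda p}\right\rceil,\qquad\rho_i=\sqrt{\frac{k_i}{\lambda n_i}}.$$
As $K\to\infty$, we have $\rho_i\to s_iv_i/\omega<1$. We may therefore assume $\rho_i<1$, and so $k_i<\lambda n_i\le n_i$. Also put
$$\xi_0=\sqrt{\Lambda(1)},\qquad k_0=\lceil K\xi_0^2\rceil,\qquad \ell_i=\xi_i\sqrt{k_i/\lambda}\quad(0\le i\le p).$$

Take disjoint index blocks $O_i$ of size $k_i$ for $0\le i\le p$, and $D_i$ of size $n_i-k_i$ for $1\le i\le p$. Let $O=\bigcup_{i\ge0}O_i$ and $m=\sum_in_i$.

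The intended order of selection is $O_1,D_1,\dots,O_p,D_p$, and $O_0$ is never selected. Assign to $O_i$ the level $\gamma_i=c((i-1)/p)$ and to $D_i$ the level $\gamma_i'=c((i-\frac12)/p)$. Then
$$\gamma_1>\gamma_1'>\gamma_2>\dots>\gamma_p'>\gamma_{p+1}:=1 .$$

Choose orthonormal vectors $f_0$ and $q_j$ for $j\notin O_0$. In an orthogonal space of dimension $k_0-1$, choose a regular simplex $\{\sigma_j\}_{j\in O_0}$ of unit vectors with sum zero. Define
$$a_i=\frac1{k_i}\sum_{j\in O_i}q_j,\qquad f_i=\frac1{\sqrt{n_i}}\sum_{j\in O_i\cup D_i}q_j\quad(i\ge1),\qquad y=\sum_{i=0}^p\xi_if_i .$$

Write $\bar u_i$ for the mean of the features in $O_i$. The features are
$$u_j=\begin{cases}\displaystyle q_j+\sum_{d=1}^{i-2}\frac{\gamma_{d+1}-\gamma_{d+2}}{\gamma_d}\,a_d,&j\in O_i,\ i\ge1,\\[3mm] q_j-\rho_i\bar u_i,&j\in D_i,\\[1mm] \sigma_j+z,&j\in O_0,\end{cases}\qquad\text{where } z=\frac1{\ell_0}\Big(y-\sum_{i=1}^p\ell_i\bar u_i\Big).$$
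The target is
$$b=\sum_{i=1}^p\Big(\gamma_i\sum_{j\in O_i}q_j+\gamma_i'\sum_{j\in D_i}q_j\Big)+(1-\varepsilon)\sqrt{\frac{k_0}\lambda}\,f_0 .$$

Each feature is its leading unit vector, $q_j$ or $\sigma_j$, plus an orthogonal vector of norm $O(K^{-1/2})$. So $1\le\|u_j\|\le1+O(1/K)$.

Let $x_j=\ell_i/k_i$ for $j\in O_i$, $0\le i\le p$, and let $x_j=0$ otherwise. Then $Ux=y$.

**Step 3: The run.** Suppose the intended order has been followed so far. Let the current block be $O_l$ or $D_l$, and let $\gamma$ be its level.

By triangularity, the selected features span the same space as their vectors $q_j$. The residual $w$ is thus $b$ with those coordinates deleted. Each unselected feature in the current block has correlation $\gamma$ with $w$, and distance exactly 1 from this span. Every other unselected feature has distance at least 1. We bound the correlations of these other features case by case.

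(i) Let $j\in O_i$ with $i>l$. The number $\langle a_d,w\rangle$ equals 0 for $d<l$, lies in $[0,\gamma_l]$ for $d=l$, and equals $\gamma_d$ for $d>l$. Telescoping gives $\langle u_j,w\rangle\in[\gamma_{l+2},\gamma_{l+1}]$, and $\gamma_{l+1}<\gamma$.

(ii) Let $j$ lie in a later block $D_i$. Then $0\le\langle\bar u_i,w\rangle\le\gamma$, so $\langle u_j,w\rangle\in[\gamma_i'-\gamma,\gamma_i']$. Its absolute value is at most $\max\{\gamma-1,\gamma_i'\}<\gamma$.

(iii) Let $j\in O_0$, so that the correlation is $\langle z,w\rangle$. Put $N=\sqrt{K/\lambda}$. As $K\to\infty$,
$$\frac{\ell_0}N\to\Lambda(1),\qquad\frac{\ell_i}N\to\frac{s_iv_i^2\Lambda_i}p,\qquad\frac{\xi_i\sqrt{n_i}}N\to\frac{\omega v_i\Lambda_i}p\qquad(i\ge1).$$
In the next two expressions, blocks with index below $l$ contribute nothing, and those with index $l$ contribute $o(1)$. Riemann sums, case (i) and (11) give
$$\frac{\langle y,w\rangle}N=\int_{s_l}^1\omega vc\Lambda+(1-\varepsilon)\Lambda(1)+o(1)=c(s_l)\Lambda(s_l)-\varepsilon\Lambda(1)+o(1), \tag{13}$$
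$$\frac1N\sum_{i\ge1}\ell_i\langle\bar u_i,w\rangle=c(s_l)\int_{s_l}^1sv^2\Lambda+o(1)=c(s_l)\big(\Lambda(s_l)-\Lambda(1)\big)+o(1).$$
Subtracting and dividing by $\ell_0/N$, we get $\langle z,w\rangle=c(s_l)-\varepsilon+o(1)=\gamma-\varepsilon+o(1)$.

Thus, for large $p$ and then all large $K$, the current block beats every other block under both rules, by a positive margin independent of $K$. By induction, both algorithms follow the intended order for $m$ steps, however they break ties within a block.

**Step 4: The value.** Riemann sums, (12), and (13) at the first step give
$$\frac{\lambda m}{|O|}=\tau+o(1),\qquad\frac{\|P_mb\|^2}{N^2}=\tau J+o(1),\qquad\|y\|^2=J+o(1),$$
$$\frac{\langle b,y\rangle}N=c(0)-\varepsilon\Lambda(1)+o(1).$$
Since $\Lambda(1)\le1\le c(0)$, it follows that
$$\frac{\|P_mb\|}{\langle b,y\rangle/\|y\|}\le\frac{\omega J}{(1-\varepsilon)c(0)}+o(1)=\frac{\Phi(\tau)}{1-\varepsilon}+o(1). \tag{14}$$

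**Step 5: Conditioning.** At every time $t\le m$,
$$\|(I-P_t)y\|^2=\xi_0^2+\sum_{i\ge1}\xi_i^2\frac{|(O_i\cup D_i)\setminus S_t|}{n_i}\ \ge\ \xi_0^2+\sum_{i\ge1}\xi_i^2\frac{|O_i\setminus S_t|}{k_i}=\lambda\sum_{j\in O\setminus S_t}x_j^2 .$$
The inequality holds because $O_i$ is selected before $D_i$. So $x$ is $\lambda$-separated.

We now bound the smallest eigenvalue of the whole Gram matrix. The matrix $U$ is square, of order $m+k_0$. Let $\chi_i=\mathbf 1_{O_i}/\sqrt{k_i}$ for $0\le i\le p$. We exhibit preimages under $U$ on four orthogonal subspaces that together span the space.

1. On the span of the $q_j$ with $j\in O_1\cup\dots\cup O_p$, the corresponding features form a matrix $I+Z$. Here $Z$ is strictly block triangular, with blocks of norm at most $\sqrt{k_i/k_d}=O(1)$. Since $Z^p=0$, the inverse has norm $O(1)$.

2. Every vector in the simplex space equals $U\nu=\sum_j\nu_j\sigma_j$ for some $\nu$ supported on $O_0$ with sum zero, and $\|U\nu\|\ge\|\nu\|$.

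3. For $j\in D_i$ we have $q_j=U\big(e_j+(\lambda n_i)^{-1/2}\chi_i\big)$.

4. By items 1 and 3, for $i\ge1$ the vector $f_i$ has preimage $\lambda^{-1/2}(1-k_i/n_i)\chi_i+O(1)$. This equals $\lambda^{-1/2}\chi_i+O(1)$, because $k_i/n_i\le\lambda$. Since $y$ has preimage $x=\lambda^{-1/2}\sum_{i\ge0}\xi_i\chi_i$, the vector $f_0$ has preimage $\lambda^{-1/2}\chi_0+O(1)$.

Hence $U$ is invertible. Put $\tilde f_0=f_0$ and $\tilde f_i=n_i^{-1/2}\sum_{j\in D_i}q_j$ for $i\ge1$. In operator norm,
$$U^{-1}=\lambda^{-1/2}\sum_{i=0}^p\chi_i\tilde f_i^{\top}+O(1).$$
The $\chi_i$ are orthonormal, and the $\tilde f_i$ are orthogonal with norm at most 1. So $\|U^{-1}\|\le\lambda^{-1/2}+O(1)$, that is,
$$\lambda_{\min}(U^\top U)\ge\frac{\lambda}{(1+O(\sqrt\lambda))^2}. \tag{15}$$

**Step 6: Unit features that sum to the target.** Normalize every feature, keep $b$, and rescale the entries of $x$ so that $Ux=y$ still holds. The spans and the scores of Algorithm 1 do not change. The scores of Algorithm 2, the separation constant and the bound (15) change by factors $1+O(1/K)$. By the margin in Step 3, both runs still follow the intended order when $K$ is large.

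Next let $e=(b-\sum_ju_j)/M$ for a large integer $M$. Append $M$ unit features $e+\sqrt{1-\|e\|^2}\,\sigma_j'$, where the $\sigma'_j$ form a regular simplex of unit vectors with sum zero in new coordinates. All the features now sum to $b$.

Let $M\to\infty$ with everything else fixed. The scores of the new features tend to zero, so they are never selected. Their inner products with all other features also tend to zero uniformly. Consequently, the Gram matrix of any $m+|O|$ features approaches, uniformly, the direct sum of an identity matrix and a principal submatrix of the old Gram matrix. So $\lambda_{m+|O|}$ satisfies the bound (15), up to a factor arbitrarily close to 1.

**Step 7: Choice of parameters.** For (a), use the continuity of $\Phi$ to choose $\tau\in(\tau_0,4)$ and $\varepsilon$ with
$$\frac{\Phi(\tau)}{1-\varepsilon}<\Phi(\tau_0)+\varepsilon_0 .$$
Then choose, in this order, $p$ large, $\lambda$ small, $K$ large and $M$ large. Put $k=|O|$. Step 4 and (15) give $\lambda_{m+k}m/k\ge\tau_0$. Since $\mathrm{OPT}_k\ge\langle b,y\rangle/\|y\|$, inequality (14) proves (a).

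For (b), choose $\lambda\in(\lambda_0,1]$, $\tau\in(\lambda T,4)$ and $\varepsilon$ with
$$\frac{\Phi(\tau)}{1-\varepsilon}<\Phi(\lambda_0T)+\varepsilon_0 .$$
Then take $p$, $K$ and $M$ large, in this order. By Step 4, $|O|\le m/T$, so $x$ is $\lceil m/T\rceil$-sparse. By Steps 5 and 6 it is $\lambda_0$-separated. Inequality (14) proves (b), and $m\to\infty$ as $K\to\infty$. ∎

## C Limitation and Future Work

The batches in Proposition 3.4(a) have a small sparse eigenvalue and a large ratio $m/k$. Proposition 3.4(b) covers every fixed budget ratio, but under separation rather than the stronger eigenvalue assumption. If $m=k$ and $\lambda_{2k}$ is fixed, we prove the guarantee $\Phi(\lambda_{2k})$ but do not claim that it is exact.

For Algorithm 1, that guarantee is asymptotically exact as $\lambda_{2k}\to0$. After normalization, the example of Section 3.1 has $\lambda_4=2/(1+4K^2)$ and ratio $\sqrt{2\lambda_4/(2-\lambda_4)}\sim\Phi(\lambda_4)$. Determining the worst case as a function of the two separate parameters $\lambda_{m+k}$ and $m/k$ remains open.

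Our results concern the selection objective only. They make no claim about the accuracy of the trained model.
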